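# THE PARAMETRIC COMPLEXITY OF SHORTEST PATHS WITH MARKOVIAN ARC COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the routing model of Psaraftis and Tsitsiklis, the arc costs at each node depend on a Markov chain with at most $K$ states, and a vehicle may wait at a cost of $C$ per transition. We determine how many breakpoints the optimal costs can have as $C$ varies. For every fixed acyclic network the maximum is $\Theta(K^\rho)$ as $K$ grows, where $\rho$ is the length of the longest chain of control dependences in the network. For every fixed network with a directed cycle it is $2^{\Theta(K)}$, provided the environment is drawn afresh at each visit. Deciding whether departure from a given state is optimal for some $C$ in an interval is NP-complete on acyclic networks. On each fixed acyclic network with $\rho\ge3$, this question needs time $K^{\rho-1-o(1)}$ under the strong exponential time hypothesis. In contrast, if the arc costs are independent with densities at most $\phi$ on $[0,1]$, a network with $n$ nodes and arc set $A$ has at most $2\phi nK|A|$ breakpoints in expectation, whatever its irreducible chains may be.

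---

A vehicle travels from node 1 to node $n$ of a directed graph $G$ with arc set $A$. Each node $i\ne n$ has an environment, which is an irreducible Markov chain with at most $K$ states, transition probabilities $p^i_{mm'}$ and steady-state distribution $\Pi^i$. On arrival, the vehicle sees a state drawn independently from $\Pi^i$. In state $m$ it may leave for a successor $j\in J(i)$ at cost $f_{ij}(m)\ge0$, or pay $C>0$ and watch one transition. The optimal costs satisfy

$$V_i(m)=\min\Big\{\min_{j\in J(i)}[f_{ij}(m)+W_j],\;\; C+\sum_{m'}p^i_{mm'}V_i(m')\Big\},\tag{1}$$

where $W_i=\sum_m\Pi^i_mV_i(m)$ and $W_n=0$. A *departure* is a triple $(i,m,j)$. It is *tight* if it attains the minimum in (1). A state is *green* if it has a tight departure, and *red* otherwise.

Psaraftis and Tsitsiklis (1993) introduced this model for acyclic $G$ and solved it for one value of $C$ in $O(n^2K+nK^3)$ operations. For a single arc they found the whole tradeoff between waiting and travel: each state changes color at most once as $C$ grows. For networks they showed that a state can change color twice, and remarked that the number of breakpoints might be exponential. This paper determines how that number depends on the network.

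We use the following conventions.

1. The graph has no loops or parallel arcs, and no arc leaves $n$. Every node is reachable from 1 and can reach $n$. An acyclic graph is numbered so that arcs lead to larger nodes.

2. If $G$ has cycles, (1) describes the *memoryless* model, in which each visit finds a fresh sample from $\Pi^i$. We then require every directed cycle to contain an arc whose cost is positive in all states. We do not treat environments that persist between visits.

3. A stationary policy is *proper* if it terminates with probability one from every state. Suppose that a finite stochastic shortest path problem has a proper policy, and that each improper policy has infinite cost from some state. Then its optimal cost is the unique solution of the optimality equations, and a stationary policy is optimal exactly when it attains every minimum (Bertsekas and Tsitsiklis 1991). This applies to (1). Hence each $V_i(m)$ is a minimum of finitely many nondecreasing affine functions of $C$.

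4. A *breakpoint* is a value $C>0$ at which some $V_i(m)$ has a kink. An open interval on which the set of tight departures is constant contains no breakpoint, because one policy is optimal throughout. Let $\beta(G,K)$ be the largest number of breakpoints of any instance on $G$.

5. Our constructions *block* some departures by giving them infinite cost. They use only a bounded range of $C$, so any finite cost exceeding all the optimal costs on that range has the same effect.

For acyclic $G$, let $U(j)$ be the set of nodes other than $n$ that lie on every path from $j$ to $n$. Thus $j\in U(j)$ if $j\ne n$. Node $i$ *controls* node $v$ if $v\in U(j)$ for some $j\in J(i)$, but $v\notin U(i)$. In words, one choice at $i$ commits the vehicle to $v$, while another lets it avoid $v$. The *depth* $\rho=\rho(G)$ is the largest length of a sequence $v_1,\dots,v_\rho$ of nonterminal nodes, each controlling the next. A path has depth 1, and any number of diamonds in series have depth 2. A path with a shortcut to $n$ from every node has depth $n-1$.

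Our main result is that every acyclic network satisfies

$$\Big(\frac K4\Big)^{\rho}\;\le\;1+\beta(G,K)\;\le\;\Big(1+\frac{2K|A|}{\rho}\Big)^{\rho},\tag{2}$$

where the lower bound requires $K\ge2$ and $K\ge4\rho\log_2K$. If $G$ has a directed cycle, then $1+\beta(G,K)\ge2^{K-3}$ for $K\geq 4$. So, for system (1), the growth in $K$ is polynomial exactly when $G$ is acyclic, and its degree is then $\rho$.

Deterministic parametric shortest paths have $n^{\Theta(\log n)}$ breakpoints in the worst case (Gusfield 1980, Carstensen 1983). Etessami et al. (2008) carried the lower bound over to Markov decision problems with two objectives, and Murty (1980) gave exponential examples for linear programming. The repeated folding that we use appears in Ben-Tal and Nemirovski (2001) and Yarotsky (2017). Hrubeš and Yehudayoff (2021) study related growth in polytopes built from Minkowski sums and convex hulls. These ideas readily give exponential growth on a specially chosen network (Section 2.1). The new point is that waiting can perform the folding inside a node, which yields the exact exponent for every acyclic network.

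Control dependence comes from compiler theory (Ferrante, Ottenstein and Warren 1987). The programs of Section 1.2 are a restricted form of the input-convex networks of Amos, Xu and Kolter (2017), and Lemma 1b is a standard convexity argument (compare Cottle 1972). Our hardness result for one state contrasts with the polynomial test of Gast, Gaujal and Khun (2023) for monotonicity of all states of a two-action process. Section 4 uses the perturbation model of Beier, Röglin and Vöcking (2007) and the threshold idea of Mulmuley, Vazirani and Vazirani (1987). Dadush and Hähnle (2016) bound randomized parametric paths in terms of a condition number. Smoothed policy iteration is studied by Christ and Yannakakis (2023) and, for deterministic games, by Loff and Skomra (2026).

Section 1 studies one node. Section 2 proves (2) and the hardness results. Section 3 treats cycles, Section 4 treats random costs, and Section 5 lists what remains open.

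## 1. INDIVIDUAL NODE ANALYSIS

### 1.1. Dependence on the Downstream Costs

Isolate node $i$ and replace each $W_j$ in (1) by a given real number $Y_j$. Denote the unique solution of the resulting equations by $X_m$.

**Lemma 1**

a. *Adding a constant to all $Y_j$ adds it to all $X_m$. Changing each $Y_j$ by at most $\eta$ changes each $X_m$ by at most $\eta$.*

b. *Suppose that all $Y_j$ are affine in $C$ on an open interval. Then each departure is tight on a subinterval, possibly empty, and $X$ can have kinks only at the endpoints of these subintervals.*

**Proof.** The cost of a proper policy is a constant, plus a multiple of $C$, plus a convex combination of the $Y_j$. Taking the minimum over policies proves part a.

In part b, the same representation shows that $X_m$ is concave in $C$. The function $f_{ij}(m)+Y_j-X_m$ is therefore convex and nonnegative, so its zero set is an interval. Between consecutive endpoints the tight departures do not change. One policy is then optimal, and $X$ is affine. ∎

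A node can thus multiply the number of linear pieces by at most $1+2K|J(i)|$. We next show how to attain a factor of order $K$.

### 1.2. Computing by Waiting

Let $x\in[-1,1]$, $c=2+x$, and $g^+=\max(g,0)$. Given a continuous function $D$ of $x$, a *$D$-program* is a list of functions $g_1,\dots,g_k$ of the form

$$g_m=\alpha_m-\gamma_mc+w_{m0}D+\sum_{1\le l<m}w_{ml}\,g_l^+,\tag{3}$$

where $\alpha_m$ is real, $\gamma_m\ge0$, $w_{ml}\ge0$ and $\sum_{l\ge0}w_{ml}\le\frac12$.

The *gain* of a state is the cost of its best departure minus the cost of waiting, both as in (1). A state is red exactly when its gain is positive.

**Lemma 2.** *Fix a $D$-program of length $k$ and two arcs $(i,j)$ and $(i,j')$. For every sufficiently large $\Lambda$ there are constants $a$ and $\pi\in[\frac12,1]$ with the following property. For each $\epsilon\in(0,1)$, node $i$ can be given nonnegative costs and an environment with at most $k+4$ states so that, whenever $C=\epsilon c$ and $W_j-W_{j'}=D(x)$:*

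a. *$W_i-W_j$ is within $5(k+4)\epsilon$ of $a+\Lambda c-\pi g_k^+$;*

b. *the gain of one designated state is within $6\epsilon$ of $g_k$.*

*If all $w_{m0}$ vanish, the arc $(i,j')$ is not needed.*

**Proof.** Define $f_m=\alpha_m+\sum_{1\le l<m}w_{ml}f_l$. Take $\Lambda\ge1$ such that, for all $m$ and $x$,

$$\Lambda\ge2\gamma_m,\qquad \Lambda\ge|D|+|f_m|+g_m^+.$$

Use the following environment, and block every departure not listed.

| State | Departure | Transitions |
|---|---|---|
| $m=1,\dots,k$ | to $j$, cost $\Lambda+f_m$ | to each $l<m$ with probability $w_{ml}$, to *side* with $w_{m0}$, to *delay* with $\gamma_m/\Lambda$, otherwise to *main* |
| *main* | to $j$, cost $\Lambda$ | to *start* |
| *side* | to $j'$, cost $\Lambda$ | to *start* |
| *delay* | none | to *main* with probability $\epsilon/\Lambda$, otherwise stay |
| *start* | none | to $k$ with probability $\epsilon/\Lambda$, otherwise stay |

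Every state leads to *start*. Discarding the states that cannot be reached from *start* therefore leaves an irreducible chain.

Define recursively

$$h_m=\alpha_m-\gamma_mc+w_{m0}D+\sum_{1\le l<m}w_{ml}h_l^+-C.$$

The weights sum to at most $\frac12$, so induction gives $0\le g_m-h_m\le2C\le6\epsilon$. We claim that $X=V_i-W_j-\Lambda$ is given by

$$X_{\rm main}=0,\quad X_{\rm side}=-D,\quad X_{\rm delay}=\Lambda c,\quad X_m=f_m-h_m^+,\quad X_{\rm start}=\Lambda c+X_k.$$

The equations at *delay* and *start* hold because the mean holding time is $\Lambda/\epsilon$. At state $m$, departure has value $f_m$ and waiting has value

$$C-w_{m0}D+\sum_{1\le l<m}w_{ml}(f_l-h_l^+)+\gamma_mc=f_m-h_m.$$

Finally, $X_{\rm start}\ge|D|$, so departure is optimal at *main* and *side*. Uniqueness proves the claim. The gain of state $k$ is $h_k$, which proves part b.

For part a, let $q$ be the probability that the chain, started at $k$, visits *delay* before *start*. It does not depend on $\epsilon$. Between successive entries to *start*, the chain spends mean time $\Lambda/\epsilon$ there, mean time $q\Lambda/\epsilon$ at *delay*, and at most $k+1$ steps elsewhere.

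The other states thus have total steady-state probability at most $(k+1)\epsilon/\Lambda$. The remaining probability is split between *start* and *delay* in the proportions $\pi=1/(1+q)$ and $1-\pi$. All values of $X$ lie in $[-\Lambda,4\Lambda]$. Their mean is therefore within $5(k+1)\epsilon$ of $\Lambda c+\pi(f_k-h_k^+)$. Replacing $h_k$ by $g_k$ adds at most $6\epsilon$ to the error. Part a follows with $a=\Lambda+\pi f_k$. ∎

Given a $D$-program, call a function *available* if it is a constant plus a nonnegative combination of $-c,D,g_1^+,\dots,g_k^+$. If $g$ is available, a small positive multiple of it has the form (3) and can be added to the list. We call this *appending* $g$. It makes $g^+$ available.

### 1.3. Recovering the Folds of a Concave Function

Put

$$x_0=x,\qquad x_{l+1}=2|x_l|-1,\qquad Q_L=\sum_{l=1}^L4^{-l}x_l,$$

and divide $[-1,1]$ into $2^L$ equal *cells*. The following facts hold by induction on $L$.

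- For $l\le L$, the function $x_l$ is affine on each cell, with slope $\pm2^l$.
- The function $x_L$ alternates between $1$ and $-1$ at the cell endpoints and vanishes at the midpoints.
- Each strict sign pattern of $(x_0,\dots,x_{L-1})$ holds on exactly one open cell. At each inner endpoint, one of these functions changes sign.

The identity $x_l^2=(x_{l+1}+1)^2/4$ gives $x^2=2Q_L+4^{-L}x_L^2+\text{constant}$. So $Q_L$ is, up to a constant, the linear interpolant of $x^2/2$ at the cell endpoints. Its slope increases by $2^{1-L}$ at each of the $2^L-1$ inner endpoints.

For $L\ge1$, let $\mathcal K_L$ consist of the functions

$$D=a+\sigma_0x_0-\sum_{l=1}^L\sigma_lx_l,\qquad \sigma_l\ge4\sigma_{l+1}\ \ (0\le l<L),\quad\sigma_L>0.$$

If $L'\le L$, a member of $\mathcal K_L$ plus a member of $\mathcal K_{L'}$ belongs to $\mathcal K_L$.

Programs cannot subtract one computed function from another. The next lemma shows that an input from $\mathcal K_L$ nevertheless makes all the folds available with both signs.

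**Lemma 3.** *If $D\in\mathcal K_L$, there is a $D$-program of length $2L$ for which every linear combination of $1,x_0,\dots,x_L$ is available.*

**Proof.** For $0\le l\le L$, let

$$z_l=-\sum_{s=l+1}^L\sigma_sx_s,\qquad u_l=z_l+\sigma_lx_l,\qquad\bar u_l=z_l-\sigma_lx_l.$$

Both $u_0=D-a$ and $\bar u_0=D-a-2\sigma_0(c-2)$ are available at the outset.

Suppose that $u_l$ and $\bar u_l$ are available, with $l<L$. As a function of $x_l$, the quantity $z_l$ has Lipschitz constant at most $\sum_{s>l}2^{s-l}\sigma_s<\sigma_l$. Let $\theta$ be its value at $x_l=0$. Then $u_l-\theta$ has the sign of $x_l$, and $\bar u_l-\theta$ has the opposite sign. Append these two functions. This makes available

$$M_l=\theta+(u_l-\theta)^++(\bar u_l-\theta)^+=\max(u_l,\bar u_l)=z_l+\frac{\sigma_l}{2}(x_{l+1}+1).$$

With $t=4\sigma_{l+1}/\sigma_l\in(0,1]$, we have

$$\bar u_{l+1}=z_l=\tfrac12(u_l+\bar u_l),\qquad u_{l+1}=(1-t)z_l+tM_l-2\sigma_{l+1}.$$

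Both are available, which completes the induction.

Since $z_L=0$, the functions $u_L$ and $\bar u_L$ equal $\pm\sigma_Lx_L$. Working backward, we obtain $\pm\sigma_lx_l$ by adding $\sum_{s>l}\sigma_sx_s$ to $u_l$ and $\bar u_l$. This appends nothing further. ∎

**Lemma 4.** *Let $r\ge1$. Suppose that $D\in\mathcal K_L$, or that $L=0$ and $D$ is not used. There is a program of length $2L+2^r$ whose last function is nonnegative and equals a positive multiple of $Q_{L+r}$ plus an affine function of $x$.*

**Proof.** We have $Q_{L+r}=Q_L+4^{-L}Q_r(x_L)$. Also, $Q_r(y)$ is an affine function of $y$ plus $2^{1-r}\sum_t(t-y)^+$, where $t$ ranges over its $2^r-1$ kinks.

If $L\ge1$, apply Lemma 3, append all the functions $t-x_L$, and then append $Q_{L+r}+1$. If $L=0$, append all the functions $t-x=t+2-c$, and then append $\sum_t(t-x)^+$. ∎

## 2. ACYCLIC NETWORKS

### 2.1. An Example With Two States

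We begin with the known folding mechanism, carried out by the network itself. Fix $\epsilon\in(0,1]$ and let $C=\epsilon c$. Besides the terminal, there are nodes $s_0,\dots,s_{L+1}$ and $t_0,\dots,t_L$. The origin is $s_{L+1}$. Each $s_l$ has two states and switches between them with probability $\epsilon/2$. Each $t_l$ has one state.

- Node $s_0$ has an arc to the terminal, free in one state and blocked in the other. Hence $W_{s_0}=c$.
- Node $t_0$ has an arc to the terminal of cost 2.
- Node $s_{l+1}$ may leave only for $s_l$ in one state and only for $t_l$ in the other, at no cost.
- Node $t_{l+1}$ may leave for either $s_l$ or $t_l$ at cost $4^{-l-1}$.

We claim that $W_{s_l}-W_{t_l}=4^{-l}x_l$. This holds for $l=0$. If it holds for $l$, then waiting at $s_{l+1}$ does not pay, because $C\ge\epsilon$ and the two downstream costs differ by at most 1. So $W_{s_{l+1}}$ is their average, and $W_{t_{l+1}}$ is their minimum plus $4^{-l-1}$. Subtraction gives the claim for $l+1$. Summing the increments gives

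$$W_{s_{L+1}}=2+\tfrac12x-\tfrac12Q_L\in\mathcal K_L.\tag{4}$$

Thus $2L+4$ nodes produce at least $2^L-1$ breakpoints. For $\epsilon=1$, every two-state environment is a sequence of fair coin tosses.

### 2.2. The Upper Bound

A cost that the vehicle must pay in any case has no effect on its decisions. This is why depth, rather than path length, determines the exponent.

**Theorem 1.** *If $G$ is acyclic, then $1+\beta(G,K)\le(1+2K|A|/\rho)^\rho$. For fixed $G$, each state changes color $O(K^{\rho-1})$ times.*

**Proof.** For $i\ne n$, let $d(i)$ be the first node after $i$ that lies on every path from $i$ to $n$. Then $U(i)=\{i\}\cup U(d(i))$. With $R_i=W_i-W_{d(i)}$, it follows that $W_j=\sum_{v\in U(j)}R_v$.

The vector $X^i=V_i-W_{d(i)}$ solves the isolated problem of Lemma 1 with

$$Y_j=W_j-W_{d(i)}=\sum_{v\in U(j)\setminus U(i)}R_v.$$

Every node in this sum is controlled by $i$. Moreover, $R_i$ is the $\Pi^i$-average of $X^i$.

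Let the *height* of $i$ be the largest length of a control sequence beginning at $i$. Let $a_h$ be the number of arcs leaving nodes of height $h$. Suppose that $(0,\infty)$ has been cut into $b_{h-1}$ intervals on which $X^v$ is affine for all $v$ of height less than $h$. Initially, $b_0=1$.

On each of these intervals, Lemma 1b applies to every node of height $h$. These nodes add at most $2Ka_h$ cut points per interval, so $b_h\le(1+2Ka_h)b_{h-1}$. On the final intervals all the $V_i$ are affine. Since $\sum_ha_h=|A|$,

$$b_\rho\le\prod_{h=1}^\rho(1+2Ka_h)\le\Big(1+\frac{2K|A|}{\rho}\Big)^\rho.$$

Finally, consider a state at a node $i$ of height $h$. Within each of the $b_{h-1}=O(K^{\rho-1})$ intervals, its green set is a union of at most $|J(i)|$ subintervals. ∎

### 2.3. The Lower Bound

We now place a program at each node of a longest control sequence. Each program recovers the folds made downstream and adds $r$ more.

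**Theorem 2.** *Let $G$ be acyclic, let $r\ge1$, and let $K\ge2^r+2(\rho-1)r+4$.*

a. *There is an instance on $G$ in which $W_1$ has at least $2^{r\rho}-1$ kinks.*

b. *If $\rho\ge2$, there is an instance on $G$ in which one state changes color at least $2^{r(\rho-1)}$ times.*

**Proof.** Let $v_1,\dots,v_\rho$ be a longest control sequence and put $v_{\rho+1}=n$. These nodes are in increasing order. Call them *active*.

*STEP 1. (Connect the active nodes.)* Give each inactive node one state and one free arc, and block its other arcs. An inactive node $u>v_1$ chooses its arc as follows. Set $e(v)=v$ for active $v$, and set $e(u)=\max_{j\in J(u)}e(j)$. Node $u$ uses an arc attaining this maximum. Then $W_u=W_{e(u)}$, and $e(u)$ is the largest node that can be the first active node on a path from $u$.

A node $u<v_1$ uses an arc on a path to $v_1$ if it has one, and any arc otherwise. Hence $W_1=W_{v_1}$.

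Let $h<\rho$. Node $v_h$ has a successor $j$ with $v_{h+1}\in U(j)$, so $e(j)=v_{h+1}$. It also has a path to $n$ that avoids $v_{h+1}$. The second node $j'$ of that path satisfies $e(j')=v_{s(h)}$ for some $s(h)\ge h+2$. These are the two arcs that $v_h$ will use. Node $v_\rho$ uses any one arc $(v_\rho,j)$, for which $e(j)=n$.

*STEP 2. (Choose the programs.)* We define functions $\widehat W_h$ backward from $\widehat W_{\rho+1}=0$ so that

$$\widehat W_h-\widehat W_{h+1}=a_h+b_hx-\kappa_hQ_{(\rho-h+1)r},\qquad b_h\ge\kappa_h>0.\tag{5}$$

The right side belongs to $\mathcal K_{(\rho-h+1)r}$.

For $h=\rho$, use Lemma 4 with $L=0$. For $h<\rho$, the function $D_h=\widehat W_{h+1}-\widehat W_{s(h)}$ is a sum of increments (5), including the one of index $h+1$. It therefore belongs to $\mathcal K_{(\rho-h)r}$, and we use Lemma 4 with $D=D_h$.

In both cases, realize the program by Lemma 2, and define the increment (5) to be $a+\Lambda c-\pi g_k^+$. It has the required form when $\Lambda$ is large. The node has at most $2(\rho-1)r+2^r+4\le K$ states. None of the functions $\widehat W_h$ depends on $\epsilon$.

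*STEP 3. (Bound the errors.)* Use the same $\epsilon$ at all active nodes, and let $C=\epsilon c$. By Lemmas 1a and 2a, each active node adds at most $5K\epsilon$ to the largest downstream error. Hence

$$|W_{v_h}-\widehat W_h|\le5K\rho\,\epsilon\qquad\text{for all }h\text{ and }x.\tag{6}$$

The function $\widehat W_1$ is a sum of concave functions, one of which has $2^{r\rho}-1$ kinks. So $\widehat W_1$ fails to be affine on each of $2^{r\rho}-1$ disjoint intervals. By (6), the same holds for $W_1$ when $\epsilon$ is small. This proves part a.

For part b, change only the program at $v_1$. Apply Lemma 3 to $D_1$, with $L=(\rho-1)r$, and append $x_L$. By (6) and Lemmas 1a and 2b, the gain of the designated state is within

$$(6+10K\rho)\,\epsilon\tag{7}$$

of the last function of the program. That function is a fixed positive multiple of $x_L$. For small $\epsilon$, the color therefore alternates at the $2^L+1$ cell endpoints. ∎

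To obtain the lower bound in (2), take $r=\lfloor\log_2K\rfloor-1$. The hypotheses of (2) force $K\ge16$, so $r\ge3$. Then $K/4<2^r\le K/2$ and $2(\rho-1)r+4\le2\rho r\le K/2$.

For example, the network with arcs $(1,2)$, $(2,3)$ and $(1,3)$ has depth 2. In the worst case it has $\Theta(K^2)$ breakpoints, and one state changes color $\Theta(K)$ times.

### 2.4. Computational Consequences

The breakpoints can be listed efficiently in terms of their number. The sum of all the $V_i(m)$ is a concave function whose kinks are exactly the breakpoints. Solving the problem at one value of $C$ and evaluating the optimal policy gives a supporting line. The method of Eisner and Severance (1976) finds all $b$ kinks of such a function on a closed interval from $O(b+1)$ supporting lines. On an acyclic network this takes $O((b+1)(n^2K+nK^3))$ arithmetic operations, which is $O(K^{\rho+3})$ for fixed $G$.

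The list answers the following question. On a single arc, a state that is red at $C_1$ always gives the answer no.

**Problem GREEN.** Given an acyclic instance with rational data, a state, and rationals $0<C_0<C_1$, is the state green for some $C\in[C_0,C_1]$?

Transition matrices are specified by their nonzero entries. The strong exponential time hypothesis (SETH) asserts that no $\delta>0$ allows satisfiability on $N$ variables to be decided in time $O(2^{(1-\delta)N})$ for every fixed clause width (Impagliazzo and Paturi 2001).

**Theorem 3**

a. *GREEN is NP-complete, even if the state is red at both $C_0$ and $C_1$.*

b. *Fix an acyclic $G$ with $\rho\ge3$, and fix $\delta\in(0,1)$. Under SETH, no algorithm solves GREEN on $G$ in time $K^{\rho-1-\delta}$ times a polynomial in the largest bit length of an input number.*

**Proof.** A certificate is a proper stationary policy that departs from the given state. Its optimality conditions are linear inequalities in $C$ of polynomial size. So GREEN is in NP.

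Take a formula in conjunctive normal form whose variables are among $0,\dots,L-1$, and a function $D\in\mathcal K_L$. Apply Lemma 3. Represent the two literals of variable $l$ by

$$y_l=\min\{1,2^Lx_l^+\},\qquad\bar y_l=\min\{1,2^L(-x_l)^+\}.$$

We have $-y_l=2^L[(x_l-2^{-L})^+-x_l^+]$ and $x_l^+=x_l/2+(x_{l+1}+1)/4$. Appending $x_l-2^{-L}$ therefore makes $-y_l$ available. The same argument applies to $-\bar y_l$.

For each clause, append 1 minus the sum of its literals. Append $x_L$ as well. Finally append

$$g=\sum_{\text{clauses}}\Big(1-\sum_{\text{literals }y}y\Big)^++x_L^+-\tfrac12.$$

This function has three properties.

1. At $x=\pm1$ we have $x_L=1$, so $g\ge\frac12$.
2. If the formula is unsatisfiable, then $g\ge\frac12$ everywhere. Indeed, make variable $l$ true exactly when $x_l>0$. Some clause is violated, and all its literals have value 0.
3. If the formula is satisfiable, then $g=-\frac12$ somewhere. Take the midpoint of the cell whose signs give a satisfying assignment. There $x_L=0$ and $|x_l|\ge2^{l-L}$ for $l<L$, so every true literal has value 1.

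The last function of the program is $\kappa g$ for some $\kappa>0$. Realize the program by Lemma 2, take $[C_0,C_1]=[\epsilon,3\epsilon]$, and choose $\epsilon$ so that the error in the gain is below $\kappa/2$. The designated state is then red at both ends. It is green somewhere between them exactly when the formula is satisfiable.

It remains to supply $D$. Let the formula have $N$ variables. For part a, take $L=N$ and add a new origin to the network of Section 2.1, with arcs to $s_{L+1}$ and to the terminal. Equation (4) supplies $D$ exactly. For part b, use the network of Theorem 2 with $r=\lceil N/(\rho-1)\rceil$. Put the new program at $v_1$, with $L=(\rho-1)r$ and $D=D_1$. The error is bounded by (7).

We check the size of these instances. Only one node in part a, and a fixed number of nodes in part b, carry programs. Each program has $O(L)$ layers, and functions in one layer do not depend on one another. Choose $\Lambda$, $\epsilon$ and the scaling factor of each layer to be powers of two. Each layer then multiplies the magnitudes, and a common denominator, by a number whose bit length is polynomial in the formula size and in the bit lengths of $D$'s coefficients. The numbers $f_m$ and $q$ of Lemma 2 are computed layer by layer and obey the same kind of bound. So every input number has bit length polynomial in the formula size. This proves part a.

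In part b, a formula of fixed clause width has size $N^{O(1)}$. The instance has $K=2^{N/(\rho-1)}N^{O(1)}$. In each program from Lemma 4, every function but the last uses only $O(L)$ earlier ones. The instance can therefore be written down in time $2^rN^{O(1)}\le2^{N/2}N^{O(1)}$. The supposed algorithm would decide it in time $2^{N(1-\delta/(\rho-1))}N^{O(1)}$. The saving in the exponent does not depend on the clause width, which contradicts SETH. ∎

## 3. NETWORKS WITH CYCLES

In the memoryless model, a cycle lets the vehicle buy a new sample of the environment that it has just left. Measure all costs at that node relative to their steady-state mean. A transition row close to $\Pi$ then acts only through its difference from $\Pi$, and this difference can have either sign. Subtraction becomes possible without help from other nodes.

**Theorem 4.** *If $G$ has a directed cycle and $K\ge4$, then in the memoryless model*

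$$2^{K-3}\le1+\beta(G,K)\le2^{K|A|}.$$

*The lower bound holds for the kinks of $W_1$ alone.*

**Proof.** The sum of all optimal costs is a minimum of affine functions, one for each proper stationary policy. There are at most $\prod_i(1+|J(i)|)^K\le2^{K|A|}$ policies. This proves the upper bound.

*STEP 1. (Choose the routes.)* Take a strongly connected component containing a cycle. It contains a node $v$ with a successor $j'$ outside the component. Let $j$ be a successor of $v$ inside the component.

Give every other nonterminal node one state and one free arc, and block the rest. The free arc lies on a path with fewest arcs to $v$ if $v$ is reachable, and to $n$ otherwise. Node $j'$ cannot reach $v$. Hence $W_1=W_j=W_v$ and $W_{j'}=0$. Write $W=W_v$.

*STEP 2. (Choose the states.)* Let $L=K-3$ and $\mu=1/(64L)$. Node $v$ has states *delay*, *loop*, *exit* and $0,\dots,L-1$. We shall arrange that

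$$\Pi_{\rm delay}=\tfrac12,\qquad\Pi_{\rm loop}=\tfrac1{16},\qquad\Pi_{\rm exit}=\tfrac{27}{64},\qquad\Pi_l=\mu.$$

The vehicle may leave for $j'$ from *exit* at cost 0. It may leave for $j$ from *loop* at cost 1, and from state $l$ at a cost $f_l>0$ chosen below. All other departures are blocked. Every directed cycle then contains an arc that always has positive cost.

Write $\mathbf 1_s$ for the unit row vector of state $s$. Give *loop* the transition row $\Pi$, and give *delay* the row $\frac34\mathbf 1_{\rm delay}+\frac14\Pi$. For $C=2+x$, the intended values of $X=V_v-W$ are

$$X_{\rm loop}=1,\qquad X_{\rm delay}=4C,\qquad X_l=f_l-\lambda_lx_l^+,\tag{8}$$

with constants $\lambda_l>0$.

*STEP 3. (Choose the rows of the numbered states.)* Proceed in the order $l=0,1,\dots,L-1$. We have

$$x_0=\tfrac14X_{\rm delay}-2,\qquad x_{s+1}=4x_s^+-2x_s-1,\qquad x_s^+=\frac{f_s-X_s}{\lambda_s}.$$

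Consequently $x_l=\alpha_l-E_lX$ for a constant $\alpha_l$ and a row vector $E_l$ supported on *loop*, *delay* and $0,\dots,l-1$. Since $X_{\rm loop}$ is constant, we may adjust $\alpha_l$ so that the entries of $E_l$ sum to zero. Give state $l$ the row and cost

$$\Pi+\tfrac14(\mathbf 1_{\rm loop}-\mathbf 1_{\rm delay})+\lambda_lE_l,\qquad f_l=\tfrac14+\lambda_l\alpha_l.$$

Choose $\lambda_l$ so small that $f_l>\lambda_l$ and every entry of $\lambda_lE_l$ has absolute value below $\mu$. The row is then a positive probability vector, and $X_l>0$.

*STEP 4. (Make $\Pi$ stationary.)* Let $I_s=\sum_{m\ne{\rm exit}}\Pi_mp_{ms}$. States *loop* and *delay* contribute $\frac3{16}\Pi_s$, and a further $\frac38$ if $s$ is *delay*. The numbered states contribute at most $\frac1{64}$ to each named state and at most $\mu/32$ to each numbered state. In every case $I_s<\Pi_s$.

Define $p_{{\rm exit},s}=(\Pi_s-I_s)/\Pi_{\rm exit}$. These numbers are positive and sum to 1. The chain is irreducible, and $\Pi$ is its steady-state distribution.

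*STEP 5. (Verify the solution.)* Define $X_s$ by (8) for $s\ne{\rm exit}$, and put

$$W=\frac1{\Pi_{\rm exit}}\sum_{s\ne{\rm exit}}\Pi_sX_s,\qquad X_{\rm exit}=-W.$$

Then $\Pi X=0$. So $V_v=X+W$ is nonnegative and has mean $W$. We check (1) state by state.

- At *exit*, the value is 0, and departure attains it.
- At *loop*, the equation is $1=\min(1,C)$.
- At *delay*, it is $4C=C+\frac34\cdot4C$.
- At state $l$, waiting has relative value $C+\frac14(1-4C)+\lambda_l(\alpha_l-x_l)=f_l-\lambda_lx_l$. Its minimum with $f_l$ is $X_l$.

By uniqueness, these are the optimal costs.

At each of the $2^L-1$ inner cell endpoints, some $X_l=V_v(l)-W$ has a kink. So $W$ or $V_v(l)$ has a kink there. In the second case $W$ has one too, because it is a positive combination of the concave functions $V_v(s)$. ∎

The same chain shows that the simple behavior of a single arc depends on there being only one parameter.

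**Corollary.** *For every $K\ge4$ there is a single-arc problem with $K$ states that has the following property. A common surcharge $y$ is added to the arc cost in all states but one. As $(C,y)$ varies, at least $2^{K-3}$ different sets occur as the set of red states.*

**Proof.** Isolate node $v$, with $W_j=y$ and $W_{j'}=0$. Each state has at most one unblocked departure, so this is a single-arc problem. At $C=2+x$ and $y=W$, state $l$ is red exactly when $x_l>0$. All $2^L$ sign patterns occur. ∎

One parameter gives at most $K$ red sets. Two parameters can give one eighth of all subsets of the states.

## 4. RANDOMLY PERTURBED ARC COSTS

The preceding constructions rely on very small cost differences. Such differences are unavoidable: optimal costs are monotone and bounded in $C$, which limits how often two of them can cross by a large margin.

**Theorem 5.** *Fix any network and any irreducible chains, using the memoryless model if there are cycles. Suppose that the costs $f_{ij}(m)$ are independent, each with a density on $[0,1]$ bounded by $\phi$. Then the expected number of breakpoints in $(0,\infty)$ is at most $2\phi nK|A|$.*

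**Proof.** Every breakpoint is a boundary point of the set of values of $C$ at which some departure is tight. There are at most $K|A|$ departures. It suffices to show that each contributes at most $2\phi n$ boundary points in expectation.

Fix a departure $(i,m,j)$, write $f=f_{ij}(m)$, and condition on all other costs. They are almost surely positive. If every proper policy uses this departure, it is always tight and contributes nothing. Otherwise, let $V^-$ and $W^-$ be the optimal costs when it is blocked, and put

$$\theta(C)=V_i^-(m)-W_j^-.$$

This function does not depend on $f$.

The departure is tight exactly when $f\le\theta(C)$. Indeed, if $f\ge\theta(C)$, then $V^-$ solves the unblocked equations. So $V=V^-$, and tightness means $f=\theta(C)$. If $f<\theta(C)$ and the departure were not tight, then $V$ would solve the blocked equations. This would give $V=V^-$, contradicting $V_i(m)\le f+W_j$.

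Every boundary point therefore solves $\theta(C)=f$. At such a point $V^-=V$. All these costs are below $n$, since the vehicle can follow a simple path without waiting. Hence the point also solves $\tilde\theta(C)=f$, where

$$\tilde\theta=\min\{V_i^-(m),n\}-\min\{W_j^-,n\}.$$

The function $\tilde\theta$ is continuous and has finitely many linear pieces. It is a difference of two nondecreasing functions with values in $[0,n]$, so its total variation is at most $2n$. A constant piece meets the level $f$ with probability zero. Any other piece meets it at most once, with probability at most $\phi$ times the variation of that piece. Summing over the pieces gives $2\phi n$. ∎

The bound involves neither mixing times nor the sizes of the transition probabilities. On an acyclic network with such costs, the method of Section 2.4 finds optimal policies for all $C$ in any closed interval of positive values. Its expected number of arithmetic operations is polynomial in $n$, $K$ and $\phi$.

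## 5. CONCLUSIONS AND POSSIBLE EXTENSIONS

For a fixed acyclic network, the worst-case tradeoff between waiting and travel has $\Theta(K^\rho)$ pieces. In the memoryless model, any directed cycle raises this to $2^{\Theta(K)}$. Under SETH, a question about one state of a fixed acyclic network with $\rho\ge3$ is about as hard as listing all the pieces, up to an absolute constant in the exponent. Independent costs with bounded densities give polynomially many pieces in expectation.

Three questions are not settled here.

1. The lower bound in (2) needs $K$ of order at least $\rho\log\rho$. Section 2.1 shows that two states allow exponential growth in $n$, but we have not characterized the families of networks on which this happens for fixed $K$.

2. Our chains are designed for the purpose. Birth-death or stochastically monotone chains, which are natural models of weather severity, may have smaller exponents.

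3. Theorem 5 uses independent noise for every pair of an arc and a state. It would be useful to know whether one perturbation per arc is enough.

## REFERENCES

AMOS, B., L. XU AND J. Z. KOLTER. 2017. Input Convex Neural Networks. In *Proc. ICML*.

BEIER, R., H. RÖGLIN AND B. VÖCKING. 2007. The Smoothed Number of Pareto Optimal Solutions in Bicriteria Integer Optimization. In *Proc. IPCO*.

BEN-TAL, A., AND A. NEMIROVSKI. 2001. On Polyhedral Approximations of the Second-Order Cone. *Math. Opns. Res.* **26**, 193–205.

BERTSEKAS, D. P., AND J. N. TSITSIKLIS. 1991. An Analysis of Stochastic Shortest Path Problems. *Math. Opns. Res.* **16**, 580–595.

CARSTENSEN, P. J. 1983. The Complexity of Some Problems in Parametric Linear and Combinatorial Programming. Ph.D. Thesis, University of Michigan.

CHRIST, M., AND M. YANNAKAKIS. 2023. The Smoothed Complexity of Policy Iteration for Markov Decision Processes. In *Proc. STOC*.

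COTTLE, R. W. 1972. Monotone Solutions of the Parametric Linear Complementarity Problem. *Math. Prog.* **3**, 210–224.

DADUSH, D., AND N. HÄHNLE. 2016. On the Shadow Simplex Method for Curved Polyhedra. *Discrete Comput. Geom.* **56**, 882–909.

EISNER, M. J., AND D. G. SEVERANCE. 1976. Mathematical Techniques for Efficient Record Segmentation in Large Shared Databases. *J. ACM* **23**, 619–635.

ETESSAMI, K., M. KWIATKOWSKA, M. Y. VARDI AND M. YANNAKAKIS. 2008. Multi-Objective Model Checking of Markov Decision Processes. *Logical Methods Comput. Sci.* **4**(4).

FERRANTE, J., K. J. OTTENSTEIN AND J. D. WARREN. 1987. The Program Dependence Graph and Its Use in Optimization. *ACM Trans. Program. Lang. Syst.* **9**, 319–349.

GAST, N., B. GAUJAL AND K. KHUN. 2023. Testing Indexability and Computing Whittle and Gittins Index in Subcubic Time. arXiv:2203.05207.

GUSFIELD, D. 1980. Sensitivity Analysis for Combinatorial Optimization. Ph.D. Thesis, University of California, Berkeley.

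HRUBEŠ, P., AND A. YEHUDAYOFF. 2021. Shadows of Newton Polytopes. In *Proc. Computational Complexity Conference*.

IMPAGLIAZZO, R., AND R. PATURI. 2001. On the Complexity of $k$-SAT. *J. Comput. Syst. Sci.* **62**, 367–375.

LOFF, B., AND M. SKOMRA. 2026. Smoothed Analysis of Policy Iteration and Value Iteration for Deterministic Discounted and Mean-Payoff Games Played on Any Graph. arXiv:2610.22149.

MULMULEY, K., U. V. VAZIRANI AND V. V. VAZIRANI. 1987. Matching Is as Easy as Matrix Inversion. *Combinatorica* **7**, 105–113.

MURTY, K. G. 1980. Computational Complexity of Parametric Linear Programming. *Math. Prog.* **19**, 213–219.

PSARAFTIS, H. N., AND J. N. TSITSIKLIS. 1993. Dynamic Shortest Paths in Acyclic Networks With Markovian Arc Costs. *Opns. Res.* **41**, 91–101.

YAROTSKY, D. 2017. Error Bounds for Approximations With Deep ReLU Networks. *Neural Networks* **94**, 103–114.
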